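# FAST HARD THRESHOLDING PURSUIT: UNDECIDABILITY BEYOND THE KNOWN GUARANTEES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foucart's Fast Hard Thresholding Pursuit follows each thresholding step, of size $\mu$, by $k$ gradient steps on the selected support. For $\mu\ge 1/2$, it is known to converge on all data when $\mu(1+\delta_{2s})<1$. We show that undecidability begins immediately beyond this condition. Take any $k\ge1$, unit or steepest descent inner steps, a rational $\mu\in[3/5,1]$, and any $\delta$ with $\mu(1+\delta)>1$. We construct a rational matrix with $\delta_{3s}<\delta$ for which no algorithm can tell from the rational measurement vector whether the iterates, started at zero and computed exactly, converge. For $\mu=1$, the restricted isometry constant can thus be arbitrarily small. With $\mu=1$ and error-free measurements, recovery of $s$-sparse vectors is guaranteed by $\delta_{3s}<1/\sqrt3\approx0.577$. We prove that it is undecidable under $\delta_{3s}<\delta$ for every $\delta>(\sqrt5-1)/2\approx0.618$. In contrast, for real rational data, $\mu=1$, and $\delta_{2s}<1$, both questions are decidable at the two ends $k=0$ and $k=\infty$ of the family.

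**Key words.** compressive sensing, sparse recovery, thresholding, restricted isometry constants, undecidability

**AMS subject classifications.** 65F10, 94A12, 03D35, 68Q17

## 1. Introduction.

Thresholding algorithms look for an $s$-sparse solution of a system $A\mathbf x=\mathbf y$ by alternately guessing a support and fitting coefficients on it. In [6], Foucart arranged several of them in one family, indexed by the number $k$ of gradient steps spent on the fit. Iterative Hard Thresholding (IHT) has $k=0$, Hard Thresholding Pursuit (HTP) has $k=\infty$, and Fast Hard Thresholding Pursuit (FHTP) covers the values in between. The sufficient conditions of [6] for convergence and for recovery do not depend on $k$. One may therefore expect the intermediate algorithms to be no more complicated than the extreme ones, and hope to refine these conditions until they become necessary.

This paper shows that both expectations fail. For every $1\le k<\infty$, FHTP in exact arithmetic can execute an arbitrary program, one instruction per iteration, on a matrix whose restricted isometry constant is as small as we please. It follows that the convergence condition of [6] is sharp for $3/5\le\mu\le1$, and that no computable criterion characterizes convergence beyond it. The same obstruction applies to exact recovery, with $\mu=1$, once $\delta_{3s}$ may exceed $(\sqrt5-1)/2$.

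Section 2 recalls the algorithms and the earlier ideas that we use. Section 3 contains the construction and its consequences. Section 4 shows that IHT and HTP do not share this behavior.

## 2. The construction's rationale.

All vectors and matrices are real, so our examples also apply to the complex setting of [6]. We write $\mathbf 1_T$ for the indicator vector of a set $T$, $\mathbf 1_i$ for a basis vector, $\mathbf v_T$ for the vector obtained from $\mathbf v$ by zeroing the entries outside $T$, and $|\mathbf v|$ for the entrywise modulus. The restricted isometry constant $\delta_t$ of $A$ is the least $\delta$ such that $\big|\|A\mathbf v\|_2^2-\|\mathbf v\|_2^2\big|\le\delta\|\mathbf v\|_2^2$ for all $t$-sparse $\mathbf v$.

**2.1. The algorithms and their guarantees.** The algorithm (FHTP$^\mu$) starts from $\mathbf x^0=0$ and repeats

$$S^{n+1}=\{\text{indices of the } s \text{ largest entries of } |\mathbf x^n+\mu A^\top(\mathbf y-A\mathbf x^n)|\},$$

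$$\mathbf v^1=\big(\mathbf x^n+\mu A^\top(\mathbf y-A\mathbf x^n)\big)_{S^{n+1}},\qquad \mathbf v^{\ell+1}=\mathbf v^\ell+t_\ell\,\mathbf g^\ell,\qquad \mathbf x^{n+1}=\mathbf v^{k+1},$$

where $\mathbf g^\ell=(A^\top(\mathbf y-A\mathbf v^\ell))_{S^{n+1}}$ and ties go to the smallest indices. Two rules are proposed in [6]: *unit steps* $t_\ell=1$, and *steepest descent steps* $t_\ell=\|\mathbf g^\ell\|_2^2/\|A\mathbf g^\ell\|_2^2$. When $\mathbf g^\ell=0$ the latter step is immaterial, and we set it to $1/\mu$. In [6], $S^{n+1}$ is defined as the support of $\mathbf v^1$. This is the same set in all our examples, and the distinction does not affect the iterates when $k=0$. The case $k=0$ is (IHT$^\mu$). Replacing the inner steps by a least squares fit on $S^{n+1}$ gives (HTP$^\mu$).

We examine three results of [6].

* The sequences produced by (HTP$^\mu$) are eventually periodic [6, Lemma 3.1].
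* For either step rule, (FHTP$^\mu$) converges for every $\mathbf y$ if $\mu\ge1/2$ and $\mu(1+\delta_{2s})<1$ [6, Theorem 3.4].
* With $\mu=1$ and unit steps, it recovers every $s$-sparse $\mathbf x$ from $A\mathbf x$, at a geometric rate, if $\delta_{3s}<1/\sqrt3$ [6, Theorem 3.7].

The two ends of the family have since been studied further. Bouchot, Foucart, and Hitczenko [4] bounded the number of HTP iterations by a multiple of $s$ under a restricted isometry condition. Cartis and Thompson [5] analyzed IHT through its fixed points. Zhao and Luo [12] proved recovery by IHT under $\delta_{3s}<(\sqrt5-1)/2$. We know of no earlier undecidability result for these algorithms. The noncomputability results of Bastounis, Hansen, and Vlačić [2] are of another kind, as they concern minimizers of problems such as Basis Pursuit with inexactly given input.

**2.2. Symmetric networks.** Piecewise affine iterations can simulate Turing machines, and their stability is undecidable; see Siegelmann and Sontag [10] and Blondel et al. [3]. Here, however, the only available linear map is the symmetric matrix $\mathrm{Id}-\mu A^\top A$, which we want to be small. Symmetric threshold networks have an energy that limits their periods to two, as shown by Goles and Olivos [7] and, for analog networks, by Marcus and Westervelt [8]. Šíma, Orponen, and Antti-Poika [11] showed that an external clock restores the computing power of symmetric analog networks, and we borrow the idea of using a clock.

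In our construction, FHTP generates its own clock, of period four, by means of the inner steps. The clock activates four layers of coordinates in turn, so that information travels in one direction despite the symmetry. The selection of the largest entries computes absolute values. Since the computation is homogeneous, it survives the contraction that each iteration imposes on it.

**2.3. Counter machines.** A counter machine has states $1,\dots,Q$, with $Q\ge2$, and finitely many counters $c_r\in\{0,1,2,\dots\}$. Each state $i<Q$ acts on one counter $c_{r(i)}$ in one of two ways. It may add one to the counter and pass to a prescribed state. It may instead test the counter, pass to one prescribed state if it is zero, and otherwise subtract one and pass to another. In the halting state $Q$, nothing changes. On input $\nu$, the machine starts in state $1$ with $c_1=\nu$ and the other counters at zero.

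We use the classical fact that, for some counter machine, no algorithm decides from $\nu$ whether the machine halts [9]. The following encoding is in the spirit of [10].

LEMMA 2.1. *For every counter machine there is a rational $D\times D$ matrix $W$, with zero row sums, with the following property. The configuration after $n$ steps is encoded by a vector $\mathbf z^n\in\mathbb Z^D$ without zero entries, and*
$$\mathbf z^{n+1}=W|\mathbf z^n|.$$
*Moreover, $z^n_1=1$, $z^n_2=2$, the signs of $\mathbf z^n$ determine the state, and $z^n_D<0$ exactly in the halting state.*

*Proof.* Let $q_i\in\{0,1\}$ indicate whether the state is $i$, and put $a_i=2(q_i-c_{r(i)})-1$ for $i<Q$. Let $\mathbf z$ list, in this order, the nonzero integers
$$1,\quad 2,\quad (1+q_i)_{i\le Q},\quad (1+c_r)_r,\quad (a_i)_{i<Q},\quad (1-2q_i)_{i\le Q}.$$
The constant $1$, the $q_i$, the $c_r$, and hence the $a_i$ are linear functions of $|\mathbf z|$. So is $\chi_i=(|a_i|+a_i)/2$, which equals one if $q_i=1$ and $c_{r(i)}=0$, and zero otherwise. The two branches of a test are indicated by $\chi_i$ and $q_i-\chi_i$. The next configuration is therefore linear in $|\mathbf z|$, which defines $W$.

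Finally, $2|z_1|-|z_2|=0$. We may thus add multiples of $(2,-1,0,\dots,0)$ to the rows of $W$ to make their sums vanish. □

## 3. Theoretical justification.

Throughout this section we fix $k\ge1$, one of the two step rules, and a rational $\mu\in[3/5,2)$. Put $\tau=1/\mu$ for unit steps and $\tau=1$ for steepest descent steps, and set
$$\rho=(1-\tau)^k,\qquad \gamma=1-2\rho,\qquad \omega=\begin{cases}(-1)^k&\text{if }\tau>1,\\ 1&\text{if }\tau\le1.\end{cases}$$
Since $-2/3\le1-\tau<1/2$, we have $\gamma>0$.

**3.1. The matrix and the data.** Fix a counter machine, with $W$ and $D$ as in Lemma 2.1. Take an even integer $f\ge2D+4$ and set $s=f+1$. The index set is the disjoint union of the following parts, where $q$ runs over the integers modulo $4$.

| Part | Indices | Size |
|---|---|---|
| anchor | $o$ | $1$ |
| clock | $C_0$, $C_1$, and $P=\{p_+,p_-\}$ | $2$ each |
| layers | $L_q=\{(q,j,\pm):1\le j\le D\}$ | $2D$ each |
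| input register | $R=\{r_1,\dots,r_D\}$ | $D$ |
| ballast | $B$ | $f-D-3$ |
| target | $F=F_+\cup F_-$ | $f/2$ for each half |

Let $L=\bigcup_qL_q$, and let $M$ be the complement of $F\cup\{o\}$, so that $|M|=f+8D+3$. Pick distinct indices $r'_1,\dots,r'_D\in F_+$. The four indices $(q,D,-)$, which signal halting, form the set $H$.

The clock will run through the positions
$$K_0=C_0\cup\{p_+\},\quad K_1=C_1\cup\{p_+\},\quad K_2=C_0\cup\{p_-\},\quad K_3=C_1\cup\{p_-\}.$$
Subscripts of $K$ and $L$ are read modulo $4$, and those of $C$ modulo $2$. Let $\sigma_n=\pm1$ be the sign of the element of $P$ that lies in $K_n$. Thus $\sigma_{n+1}=\sigma_n$ for even $n$, and $\sigma_{n+1}=-\sigma_n$ for odd $n$.

There are two rational parameters, $\theta\in[\theta_0,2/3]$ with a fixed $\theta_0>0$, and a small $\varepsilon>0$. Implied constants, and the required smallness of $\varepsilon$, depend only on $k,\mu,W,f,\theta_0$. In particular, they depend neither on the input nor on the iteration number.

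Let $\mathbf d$ be the difference of the two basis vectors indexed by $C_0$, and put
$$\boldsymbol\pi=\mathbf 1_{p_+}-\mathbf 1_{p_-},\qquad \boldsymbol\beta=\mathbf 1_M+\varepsilon^2\big(\tfrac12\mathbf 1_{C_0\cup C_1}+\mathbf 1_{P\cup B}-\mathbf 1_R\big),\qquad \boldsymbol\kappa=-\mathbf 1_{C_0\cup\{p_-\}\cup L\cup F}-\varepsilon^2\mathbf 1_{p_+}.$$
Write $\mathbf u\vee\mathbf v=\mathbf u\mathbf v^\top+\mathbf v\mathbf u^\top$, and let $\mathrm{Id}_T$ be the coordinate projection onto $T$. Define the symmetric matrix $E=E_1+\dots+E_6$ by

$$\begin{aligned}
E_1&=-\varepsilon^2\,\mathrm{Id}_{C_0\cup C_1}-\varepsilon^2\,\mathbf 1_P\mathbf 1_P^\top+\varepsilon^3\,\mathbf d\vee\boldsymbol\pi-\gamma\varepsilon^6\,\boldsymbol\pi\boldsymbol\pi^\top,\\
E_2&=\varepsilon^7\sum_q\mathbf 1_{K_q}\vee\mathbf 1_{L_{q+1}},\\
E_3&=\varepsilon^8\sum_q\big(\mathrm{Id}_{L_q}-\mathbf 1_{L_q}\mathbf 1_{L_q}^\top\big),\\
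E_4&=\omega\varepsilon^8\sum_{i,j}W_{ij}\Big[\sum_q(\mathbf 1_{(q+1,i,+)}-\mathbf 1_{(q+1,i,-)})\vee(\mathbf 1_{(q,j,+)}+\mathbf 1_{(q,j,-)})+(\mathbf 1_{(2,i,+)}-\mathbf 1_{(2,i,-)})\vee\mathbf 1_{r_j}\Big],\\
E_5&=-\frac\theta f\,\boldsymbol\beta\vee\mathbf 1_F+2\varepsilon\,\mathbf 1_H\vee(\mathbf 1_{F_+}-\mathbf 1_{F_-})-\varepsilon^4\sum_j\mathbf 1_{r_j}\vee\mathbf 1_{r'_j},\\
E_6&=-\varepsilon^{10}\,\boldsymbol\kappa\vee\mathbf 1_o .
\end{aligned}$$

The term $E_1$ runs the clock and $E_2$ activates the layers. The term $E_3$ preserves the data during the inner steps, and $E_4$ executes an instruction. The term $E_5$ reads the input and detects halting, and $E_6$ determines the first support. We have
$$\|E\|_{2\to2}\le\theta\sqrt{|M|/f}+O(\varepsilon).\tag{3.1}$$
The parameters will be chosen so that $\|E\|_{2\to2}<1$. The Appendix then provides a rational matrix $A$ with
$$\mu A^\top A=\mathrm{Id}-E,\qquad\text{hence}\qquad \delta_{3s}\le|1/\mu-1|+\|E\|_{2\to2}/\mu .\tag{3.2}$$
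It also shows how to make the system underdetermined without affecting the iteration.

The input $\nu$ enters only through the data. Let $\mathbf w\in[-1,1]^D$ be obtained from $\omega|\mathbf z^0|/\|\mathbf z^0\|_\infty$ by subtracting its mean. With $\xi=1+\theta-\varepsilon$, put
$$\mathbf x'=\xi\mathbf 1_F+\varepsilon^4\sum_jw_j\mathbf 1_{r'_j},\qquad \mathbf x=\varepsilon^{-10}\mathbf 1_o+\mathbf x',$$
$$\mathbf y=A\mathbf x+\mathbf e,\qquad \mathbf e=(1-\theta\xi)\,A(\mathrm{Id}-E)^{-1}\boldsymbol\beta .\tag{3.3}$$
The vector $\mathbf x$ is $s$-sparse, and both $\mathbf x$ and $\mathbf y$ are rational and computable from $\nu$.

Set $\mathbf b=(\mathrm{Id}-E)\mathbf x'+(1-\theta\xi)\boldsymbol\beta$. Since $\mathbf w$ has zero sum,
$$\mathbf b=\boldsymbol\beta\ \text{ on }M\setminus R,\qquad b_{r_j}=1-\varepsilon^2+\varepsilon^4\xi+\varepsilon^8w_j,\qquad \mathbf b=\mathbf x'\ \text{ on }F,\qquad b_o=O(\varepsilon^{10}).$$
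We subtract the large anchor entry from the iterates by writing $\tilde{\mathbf x}^n=\mathbf x^n-\varepsilon^{-10}\mathbf 1_o$. Then
$$\mathbf x^n+\mu A^\top(\mathbf y-A\mathbf x^n)=\varepsilon^{-10}\mathbf 1_o+\mathbf u^n,\qquad \mathbf u^n:=\mathbf b+E\tilde{\mathbf x}^n .$$
The set $T=S^{n+1}$ will always contain $o$. After the same shift, the inner iterates satisfy
$$\mathbf v^1=\mathbf u^n_T,\qquad \mathbf v^{\ell+1}=(1-\tau_\ell)\mathbf v^\ell+\tau_\ell(\mathbf b+E\mathbf v^\ell)_T,\qquad \tilde{\mathbf x}^{n+1}=\mathbf v^{k+1},\tag{3.4}$$
where $\tau_\ell=t_\ell/\mu$. Let $E_T$ denote the principal submatrix of $E$ on $T$. For unit steps, $\tau_\ell=\tau$. For steepest descent steps with $\mathbf g^\ell\ne0$, the number $1/\tau_\ell$ is the Rayleigh quotient of $\mathrm{Id}-E_T$ at $\mathbf g^\ell$.

**3.2. Simulation of the machine.** Let $h\in\{1,2,\dots,\infty\}$ be the number of steps after which the machine first reaches its halting state. Define
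$$\Lambda_1=R,\qquad \Lambda_n=\{(n,j,\operatorname{sgn}z^{n-1}_j):1\le j\le D\}\subset L_n\quad(n\ge2).$$
Vectors on $\Lambda_n$ are identified with vectors in $\mathbb R^D$ through the index $j$.

LEMMA 3.1. *If $\varepsilon$ is small enough, then for all integers $1\le n\le h+1$,*
$$S^n=\{o\}\cup B\cup K_n\cup\Lambda_n,$$
*and the following hold:*

(a) *$|\tilde x^n_o|\le1$, and $|x^n_i-1|\le\varepsilon^{3/2}$ for $i\in S^n\setminus\{o\}$;*

(b) *$|\langle\mathbf d,\mathbf x^n\rangle-2\gamma\sigma_n\varepsilon^3|\le\varepsilon^{7/2}$ if $n$ is even;*

(c) *$|x^n_p-1|\le\varepsilon^5$ for the index $p\in P\cap K_n$;*

(d) *on $\Lambda_n$, the vector $\mathbf x^n$ equals a constant vector plus $\omega\alpha_n|\mathbf z^{n-1}|$, with $\alpha_n>0$.*

*Proof.* We use induction on $n$. The hypotheses (a)–(c) contain no implied constants, and we shall recover them with higher powers of $\varepsilon$. One choice of $\varepsilon$ therefore serves for all $n$.

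*The first support.* We have $\mathbf u^0=\mathbf b+\boldsymbol\kappa$. Its entries are $1+O(\varepsilon^2)$ on $B\cup K_1\cup R$, and exactly $1$ at $p_+$. All other entries have modulus at most $2/3+O(\varepsilon)$. This gives the stated $S^1$.

*The next support.* Assume the lemma for some $n\ge1$. From (a) and the definition of $E$, we obtain

$$u^n_i=\begin{cases}
O(\varepsilon^{10}) & i=o,\\
1+\varepsilon^2+O(\varepsilon^3)& i\in B,\\
1+\varepsilon^2/2+O(\varepsilon^3)& i\in C_{n+1},\\
1+\varepsilon^7|K_{q-1}\cap K_n|+O(\varepsilon^8)& i\in L_q,\\
1-\varepsilon^2/2+O(\varepsilon^3)& i\in C_n,\\
1-\varepsilon^2+O(\varepsilon^3)& i\in R,\\
1-\varepsilon\pm2\varepsilon|H\cap S^n|+O(\varepsilon^{3/2})& i\in F_\pm .
\end{cases}\tag{3.5}$$

For odd $n$ we have $\langle\mathbf d,\mathbf x^n\rangle=0$. Together with (b) and (c), this gives, for both parities,
$$\begin{aligned}u^n_{p_\pm}&=1-\varepsilon^2(x^n_p-1)\pm\big(\varepsilon^3\langle\mathbf d,\mathbf x^n\rangle-\gamma\varepsilon^6\sigma_nx^n_p\big)+O(\varepsilon^7)\\&=1\pm\gamma\sigma_{n+1}\varepsilon^6+O(\varepsilon^{13/2}).\end{aligned}\tag{3.6}$$

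On $L_{n+1}$ we need an exact formula. The vector $\mathbf x^n$ vanishes on $L_{n+1}\cup L_{n+2}\cup F$, so $E_3$ and $E_5$ contribute nothing there. The contributions of $\mathbf b$, $E_2$, and $E_6$ are constant on $L_{n+1}$. For $E_4$, we use (d), the zero row sums of $W$, and $W|\mathbf z^{n-1}|=\mathbf z^n$. We get
$$u^n_{(n+1,j,\pm)}=\eta_n\pm\varepsilon^8\alpha_nz^n_j,\tag{3.7}$$
with $\eta_n$ independent of $j$ and of the sign.

Now let $n\le h$, so that $H\cap S^n=\emptyset$. The number $|K_{q-1}\cap K_n|$ is $3$ for $q\equiv n+1$ and at most $2$ otherwise. By (3.5) and (3.6), the thresholding step first selects the $s-D$ indices of $\{o\}\cup B\cup K_{n+1}$, and then the $D$ largest entries in $L_{n+1}$. By (3.7), these form $\Lambda_{n+1}$. Thus $T=S^{n+1}$ is as stated.

*Properties (a)–(c).* The following argument also covers $n=0$. Since $T\cap F=\emptyset$, we have $\|E_T\|_{2\to2}=O(\varepsilon^2)$, and so $\tau_\ell=\tau+O(\varepsilon^2)$. Both $\mathbf v^1$ and $\mathbf b_T$ equal $\mathbf 1_{T\setminus\{o\}}+O(\varepsilon^2)$. By (3.4), so does every $\mathbf v^\ell$ with $\ell\le k+1$. This proves (a).

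Suppose that $n+1$ is even. From $E\mathbf d=-\varepsilon^2\mathbf d+2\varepsilon^3\boldsymbol\pi$, $\langle\mathbf d,\mathbf b\rangle=0$, and $\sigma_n=-\sigma_{n+1}$, we find
$$\langle\mathbf d,\mathbf v^1\rangle=-2\sigma_{n+1}\varepsilon^3+O(\varepsilon^4),\qquad \langle\mathbf d,\mathbf b+E\mathbf v^\ell\rangle=2\sigma_{n+1}\varepsilon^3+O(\varepsilon^4).$$
Then (3.4) gives $\langle\mathbf d,\mathbf v^\ell\rangle=O(\varepsilon^3)$ for all $\ell$, and
$$\langle\mathbf d,\mathbf v^{k+1}\rangle=2\sigma_{n+1}\varepsilon^3\big(-\rho+(1-\rho)\big)+O(\varepsilon^4).$$
This proves (b).

If $n+1$ is odd, then $\langle\mathbf d,\mathbf v^\ell\rangle=0$. In both cases, the index $p\in P\cap T$ satisfies
$$v^1_p=1+O(\varepsilon^6),\qquad(\mathbf b+E\mathbf v^\ell)_p=1-\varepsilon^2(v_p^\ell-1)+O(\varepsilon^6).$$
Hence $v_p^{k+1}=1+O(\varepsilon^6)$, which proves (c).

*Property (d).* Let $U$ be the space of vectors supported on $\Lambda_{n+1}$ with zero sum. For $n=0$, the matrix $E_T$ vanishes on $U$, and both $\mathbf v^1$ and $\mathbf b$ have orthogonal projection $\varepsilon^8\mathbf w$ on $U$. This projection is preserved by (3.4), which gives (d) for $\mathbf x^1$.

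For $n\ge1$, the matrix $E_T$ acts on $U$ as multiplication by $\varepsilon^8$, and $\mathbf b\perp U$. By (3.7), $\mathbf v^1$ equals a constant plus $\varepsilon^8\alpha_n|\mathbf z^n|$ on $\Lambda_{n+1}$. The inner steps multiply its projection on $U$ by
$$\Pi=\prod_{\ell=1}^k(1-\tau_\ell\lambda),\qquad\lambda:=1-\varepsilon^8 .$$
It remains to show that $\omega\Pi>0$. For unit steps, this follows from the definition of $\omega$ when $\varepsilon$ is small.

For steepest descent steps, we first claim that $\lambda$ is the smallest eigenvalue of $G=\mathrm{Id}-E_T$, with eigenspace exactly $U$. Let $\mathbf v\perp U$ be a unit vector supported on $T$. It is constant on $\Lambda_{n+1}$, so the quadratic form of $E_3$ is nonpositive at $\mathbf v$. Those of $E_4$ and $E_5$ vanish. With $K=K_{n+1}$, it follows that
$$\langle\mathbf v,E\mathbf v\rangle\le-\tfrac12\varepsilon^2\|\mathbf v_K\|_2^2+O(\varepsilon^7)\|\mathbf v_K\|_2+O(\varepsilon^{10})\le O(\varepsilon^{10})<\varepsilon^8 .$$
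This proves the claim.

The vector $\mu\mathbf g^1=\mathbf b_T-G\mathbf v^1$ has a nonzero projection on $U$, because $|\mathbf z^n|$ is not constant. It does not lie in $U$, because its entries on $C_{n+1}$ are $-\varepsilon^2+O(\varepsilon^3)$. Let $\lambda'>\lambda$ be the largest eigenvalue of $G$ along which $\mathbf g^1$ has a nonzero component. Then $\lambda<1/\tau_1<\lambda'$. Consequently, $\mathbf g^2=(\mathrm{Id}-\tau_1G)\mathbf g^1$ again has nonzero components for $\lambda$ and $\lambda'$, and none above $\lambda'$. By induction, $\lambda<1/\tau_\ell$ for all $\ell$, so $\Pi>0$. □

We now describe what happens when the machine halts.

LEMMA 3.2. *If $\varepsilon$ is small enough, then $(\mathbf x^n)$ converges if and only if $h<\infty$. In that case, $\mathbf x^n$ vanishes on $F_-$ for $n\le h+2$, one has $S^n=\operatorname{supp}(\mathbf x)$ for all $n\ge h+3$, and the limit is the least squares solution on $\operatorname{supp}(\mathbf x)$.*

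*Proof.* If $h=\infty$, Lemma 3.1 shows that the entries on $C_0$ alternate forever between zero and values close to one.

Let $h<\infty$. Then $|H\cap S^{h+1}|=1$. By (3.5) and (3.6), the entries of $\mathbf u^{h+1}$ are $1+\varepsilon$ on $F_+$, $1$ on $M$, and $1-3\varepsilon$ on $F_-$, up to $O(\varepsilon^{3/2})$. Therefore
$$T=S^{h+2}=\{o\}\cup F_+\cup M',\qquad M'\subset M,\quad|M'|=f/2 .$$
Here $\|E_T\|_{2\to2}=\theta/2+O(\varepsilon)$, so all $\tau_\ell$ lie in $(0,2)$ under either rule.

Keep these step sizes, and replace $E$ by $-(\theta/f)\mathbf 1_M\vee\mathbf 1_F$, $\mathbf b$ by $(1+\theta)\mathbf 1_F+\mathbf 1_M$, and $\mathbf v^1$ by $\mathbf 1_{F_+\cup M'}$. This changes the inner iterates by $O(\varepsilon)$. The modified iterates are $(1+\zeta_\ell)\mathbf 1_{F_+}+(1-\zeta_\ell)\mathbf 1_{M'}$, where
$$\zeta_1=0,\qquad \zeta_{\ell+1}-\zeta_*=\big(1-\tau_\ell(1-\theta/2)\big)(\zeta_\ell-\zeta_*),\qquad\zeta_*=\frac{\theta}{2-\theta}\le\frac12 .$$
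Thus $\zeta:=\zeta_{k+1}$ lies in $[0,1]$. Up to $O(\varepsilon)$, the entries of $\mathbf u^{h+2}$ are $1+\theta(1+\zeta)/2$ on $F$ and $1-\theta(1+\zeta)/2>0$ on $M$. Hence $S^{h+3}=\{o\}\cup F=\operatorname{supp}(\mathbf x)$.

On this support, $\|E_T\|_{2\to2}=O(\varepsilon)$ and $|1-\tau_\ell|\le1$. The entries of $\mathbf x^{h+3}$ on $F$ are therefore within $\theta/2+O(\varepsilon)$ of $1+\theta$. In particular, for $n=h+3$,
$$S^n=\{o\}\cup F,\qquad|\tilde x^n_o|\le1,\qquad 1\le x^n_i\le1+2\theta\quad(i\in F).\tag{3.8}$$
Whenever (3.8) holds, $\mathbf u^n$ equals $1+\theta+O(\varepsilon)$ on $F$, and its entries on $M$ lie within $O(\varepsilon)$ of $[-5/9,1-\theta]$. The same support is selected, and $\tilde{\mathbf x}^{n+1}=(1+\theta)\mathbf 1_F+O(\varepsilon)$. So (3.8) persists.

From then on, each iteration multiplies the distance to the least squares solution on $T=\{o\}\cup F$ by at most $\|E_T\|_{2\to2}\prod_\ell\|\mathrm{Id}-\tau_\ell(\mathrm{Id}-E_T)\|_{2\to2}=O(\varepsilon)$. □

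**3.3. Convergence from flawed measurements.** The first main result follows by taking $\theta$ small.

THEOREM 3.3. *Let $k\ge1$, let $\mu\in[3/5,2)$ be rational, and fix either step rule. For every $\delta>|1/\mu-1|$, there are integers $s$ and $m<N$ and a matrix $A\in\mathbb Q^{m\times N}$ with $\delta_{3s}<\delta$ for which the following problem is undecidable: given $\mathbf y\in\mathbb Q^m$, does the sequence defined by (FHTP$^\mu$) with $\mathbf x^0=0$ converge?*

*Proof.* Take a counter machine with an undecidable halting set, and any admissible $f$. Choose $\theta=\theta_0$ small and then $\varepsilon$ small, so that Lemmas 3.1 and 3.2 apply and (3.1)–(3.2) give $\|E\|_{2\to2}<1$ and $\delta_{3s}<\delta$. The matrix $A$ does not depend on $\nu$. The vector $\mathbf y$ of (3.3) is computable from $\nu$, and the iterates converge exactly when the machine halts on $\nu$. The Appendix gives $m<N$. □

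For $\mu\le1$, the hypothesis on $\delta$ reads $\mu(1+\delta)>1$. Consider, for rational $3/5\le\mu\le1$, the matrices with $\delta_{2s}<\delta$. If $\mu(1+\delta)\le1$, every sequence converges, by [6, Theorem 3.4]. If $\mu(1+\delta)>1$, convergence is undecidable. No value of $\delta$ is left between the two cases.

The periodicity lemma for HTP has no counterpart either, even in an asymptotic form.

COROLLARY 3.4. *Under the hypotheses of Theorem 3.3, there are $s$, a rational matrix with $\delta_{3s}<\delta$, and a rational $\mathbf y$ such that $(S^n)$ is not eventually periodic and $\mathbf x^{n+p}-\mathbf x^n$ does not tend to zero for any $p\ge1$.*

*Proof.* Use a machine that forever moves the content of one counter to another and back, adding one after each round. Its sequence of states is not eventually periodic. By Lemmas 2.1 and 3.1, $S^n$ determines the state after $n-1$ steps for $n\ge2$, so $(S^n)$ is not eventually periodic. The entries of $\mathbf x^n$ on $S^n$ exceed $1/2$, which gives the second assertion. □

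**3.4. Exact recovery from accurate measurements.** The error $\mathbf e$ in (3.3) vanishes when $\theta\xi=1$. This equation produces the golden ratio in the second main result.

THEOREM 3.5. *Let $k\ge1$, let $\mu=1$, and fix either step rule. For every*
$$\delta>\frac{\sqrt5-1}{2}\approx0.61803,$$
*there are integers $s$ and $m<N$, a matrix $A\in\mathbb Q^{m\times N}$ with $\delta_{3s}<\delta$, and a rational constant $X$ with the following properties. Let $\mathbf x$ range over the rational $s$-sparse vectors whose nonzero entries lie in $[1,X]$, and run FHTP with $\mathbf y=A\mathbf x$ and $\mathbf x^0=0$.*

(i) *It is undecidable, given $\mathbf x$, whether $\mathbf x^n\to\mathbf x$.*

(ii) *No total computable function of $\mathbf x$ bounds, for all recovered $\mathbf x$, the first $n$ with $\|\mathbf x^n-\mathbf x\|_2<1$.*

*Proof.* We may assume $\delta<1$. Put $\theta_0=(\sqrt5-1)/2$, take a machine with an undecidable halting set, and choose $f$ so large that $\theta_0\sqrt{|M|/f}<\delta$.

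The function $1+\theta-1/\theta$ is increasing and vanishes at $\theta_0$. For a rational $\theta$ slightly above $\theta_0$, the number
$$\varepsilon:=1+\theta-1/\theta$$
is thus rational, positive, and as small as required. Then $\xi=1/\theta$, so $\mathbf y=A\mathbf x$, and (3.1)–(3.2) give $\delta_{3s}<\delta$. The nonzero entries of $\mathbf x$ lie in $[1,X]$ with $X=\varepsilon^{-10}$.

The least squares solution on $\operatorname{supp}(\mathbf x)$ is now $\mathbf x$ itself. By Lemma 3.2, recovery takes place exactly when the machine halts, which proves (i). Moreover, $\|\mathbf x^n-\mathbf x\|_2\ge1$ for $n\le h+2$. A bound as in (ii) would therefore bound every finite halting time, and would decide the halting set. □

In particular, the constant $1/\sqrt3$ of [6, Theorem 3.7] cannot be raised above $(\sqrt5-1)/2$ for any $k\ge1$. Beyond that value there is no computable iteration count, even for the vectors that are recovered and even when their dynamic range is bounded.

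## 4. The two ends of the family.

The construction needs $1\le k<\infty$. With $k=0$ we would have $\gamma=-1$, and the clock would fail. With $k=\infty$, the least squares fit would erase the component in $U$ that carries the data. We now show that no other construction can succeed in these cases under a mild restricted isometry assumption.

**4.1. Periodicity of Iterative Hard Thresholding.** The energy in the next proof is the analog of the one in [7, 8]. Additional work is needed for entries that become tied, or vanish, in the limit.

THEOREM 4.1. *Let $A$ and $\mathbf y$ be real, let $\mu>0$, and suppose that $\delta_{2s}<1$ and $\mu(1+\delta_{2s})<2$. Then the sets selected by (IHT$^\mu$), with ties going to the smallest indices, satisfy $S^{n+2}=S^n$ for all large $n$.*

*Proof.* In this section, $E=\mathrm{Id}-\mu A^\top A$ and $\mathbf b=\mu A^\top\mathbf y$. The hypotheses provide a number $q<1$ such that
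$$|\langle\mathbf v,E\mathbf w\rangle|\le q\|\mathbf v\|_2\|\mathbf w\|_2\qquad\text{for all $s$-sparse }\mathbf v,\mathbf w.\tag{4.1}$$
We prove a more general statement. Let $J_0,J_1$ be sets of size at most $s$, with subscripts read modulo $2$. Consider
$$\mathbf x^{n+1}=(\mathbf b+E\mathbf x^n)_{S^{n+1}},$$
where $S^{n+1}$ consists of $J_{n+1}$ and the indices of the $s-|J_{n+1}|$ largest other entries of $|\mathbf b+E\mathbf x^n|$. We claim that $S^{n+2}=S^n$ eventually in two cases: the *affine case*, where (4.1) holds, and the *homogeneous case*, where $\mathbf b=0$ and $E$ is any symmetric matrix. In the homogeneous case the claim is clear if some $\mathbf x^n$ vanishes, so we exclude this.

*Step 1: asymptotic relations.* We define bounded vectors $\mathbf v^n$, positive multiples of $\mathbf x^n$, such that $\mathbf u^n:=\mathbf b+E\mathbf v^n$ selects $S^{n+1}$ and
$$\mathbf v^{n+1}-\mathbf u^n_{S^{n+1}}\to0,\qquad\mathbf v^{n-1}-\mathbf u^n_{S^{n-1}}\to0,\qquad\|\mathbf u^n_{S^{n+1}}\|_2^2-\|\mathbf u^n_{S^{n-1}}\|_2^2\to0.\tag{4.2}$$

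In the affine case, take $\mathbf v^n=\mathbf x^n$ and
$$V(\mathbf v,\mathbf w)=\|\mathbf v\|_2^2+\|\mathbf w\|_2^2-2\langle\mathbf v,E\mathbf w\rangle-2\langle\mathbf b,\mathbf v+\mathbf w\rangle .$$
This function is symmetric, and it is coercive on pairs of $s$-sparse vectors by (4.1). Expanding gives
$$V(\mathbf v^{n-1},\mathbf v^n)-V(\mathbf v^n,\mathbf v^{n+1})=\|\mathbf v^{n-1}-\mathbf u^n_{S^{n-1}}\|_2^2+\big(\|\mathbf u^n_{S^{n+1}}\|_2^2-\|\mathbf u^n_{S^{n-1}}\|_2^2\big).$$
Both terms on the right are nonnegative. Boundedness and (4.2) follow.

In the homogeneous case, take $\mathbf v^n=\mathbf x^n/\|\mathbf x^n\|_2$ and $\lambda_n=\|\mathbf x^{n+1}\|_2/\|\mathbf x^n\|_2$. Then
$$\lambda_{n-1}=\langle\mathbf u^n,\mathbf v^{n-1}\rangle\le\|\mathbf u^n_{S^{n-1}}\|_2\le\|\mathbf u^n_{S^{n+1}}\|_2=\lambda_n\le\|E\|_{2\to2}.$$
Rescaling $E$ does not change the sets $S^n$, so we may assume that $\lambda_n$ increases to $1$. The last display then gives (4.2).

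*Step 2: changes of support in the limit.* Let $\Sigma(\mathbf z)$ be the sum of the indices in $\operatorname{supp}(\mathbf z)$. Suppose that, along a subsequence,
$$(\mathbf v^{n-1},\mathbf v^n,\mathbf v^{n+1})\to(\mathbf z,\mathbf z',\mathbf z''),\qquad(S^{n-1},S^n,S^{n+1})=(T,T',T'').$$
With $\mathbf u=\mathbf b+E\mathbf z'$, (4.2) yields
$$\mathbf z=\mathbf u_T,\quad\mathbf z''=\mathbf u_{T''},\quad\|\mathbf u_T\|_2=\|\mathbf u_{T''}\|_2,\quad\mathbf z'=(\mathbf b+E\mathbf z)_{T'}=(\mathbf b+E\mathbf z'')_{T'}.\tag{4.3}$$
We show that either $\mathbf z''=\mathbf z$ or $\Sigma(\mathbf z'')<\Sigma(\mathbf z)$.

The selection rule gives $|u^n_i|\ge|u^n_j|$ for $i\in T''\setminus T$ and $j\in T\setminus T''$. By the equality of norms in (4.3), all entries of $\mathbf u$ on these two sets have the same modulus. If $\mathbf z''\ne\mathbf z$, this modulus is positive. Since $\mathbf v^n-\mathbf z'$ is supported on $T'$, (4.3) also gives the exact identity
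$$\langle\mathbf z''-\mathbf z,\mathbf u^n\rangle=\langle\mathbf z''-\mathbf z,\mathbf u\rangle+\langle E(\mathbf z''-\mathbf z),\mathbf v^n-\mathbf z'\rangle=0 .$$
For large $n$ in the subsequence, $\mathbf u^n$ and $\mathbf u$ have the same signs on the two sets. The identity then becomes
$$\sum_{i\in T''\setminus T}|u^n_i|=\sum_{j\in T\setminus T''}|u^n_j|.$$
All these entries are therefore tied. By the tie rule, each $i\in T''\setminus T$ is smaller than each $j\in T\setminus T''$, so $\Sigma(\mathbf z'')<\Sigma(\mathbf z)$.

*Step 3: convergence along each parity.* Among the cluster points $(\mathbf z,\mathbf z')$ of $(\mathbf v^{n-1},\mathbf v^n)$, choose one that minimizes $\Sigma(\mathbf z)+\Sigma(\mathbf z')$. Arrange its two vectors in a $2$-periodic sequence $(\mathbf z_n)$ so that
$$\Delta_n:=\max\{\|\mathbf v^{n-1}-\mathbf z_{n-1}\|_2,\ \|\mathbf v^n-\mathbf z_n\|_2\}$$
has lower limit zero. Whenever $n$ is large enough and $\Delta_n$ is small enough,
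$$(\mathbf b+E\mathbf z_n)_{S^{n+1}}=\mathbf z_{n+1},\qquad(\mathbf b+E\mathbf z_{n+1})_{S^n}=\mathbf z_n.\tag{4.4}$$
Indeed, from a sequence of counterexamples with $\Delta_n\to0$ we could extract a subsequence as in Step 2. Minimality would force $\mathbf z''=\mathbf z$, and (4.3) would then be (4.4).

The identities (4.4) imply $\|\mathbf v^{n+1}-\mathbf z_{n+1}\|_2\le\|\mathbf v^n-\mathbf z_n\|_2$. In the affine case, this follows from (4.1) and $\mathbf v^{n+1}-\mathbf z_{n+1}=(E(\mathbf v^n-\mathbf z_n))_{S^{n+1}}$. In the homogeneous case, the vectors have unit norm, $\lambda_n\le1$, and
$$\lambda_n\langle\mathbf v^{n+1},\mathbf z_{n+1}\rangle=\langle\mathbf v^n,E\mathbf z_{n+1}\rangle=\langle\mathbf v^n,\mathbf z_n\rangle>0.\tag{4.5}$$
Thus $(\Delta_n)$ is eventually nonincreasing. It tends to zero, and (4.4) holds for all large $n$.

*Step 4: removing the limit.* Put $J'_n=J_n\cup\operatorname{supp}(\mathbf z_n)$, which is contained in $S^n$ for large $n$. Suppose that $|J'_n|<s$ for one parity. Then some entry of $\mathbf u^{n-1}$ selected outside $J'_n$ tends to zero, and so do all the unselected entries. Hence $\mathbf b+E\mathbf z_{n-1}$ vanishes outside $J'_n$.

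Define $\mathbf w^n=\mathbf x^n-c\,\mathbf z_n$. In the affine case take $c=1$. In the homogeneous case take $c=\langle\mathbf x^n,\mathbf z_n\rangle$, which is independent of large $n$ by (4.5). Then $\mathbf w^{n+1}=(E\mathbf w^n)_{S^{n+1}}$ for large $n$. Moreover, either $S^{n+1}=J'_{n+1}$, or $E\mathbf w^n$ agrees with $\mathbf b+E\mathbf x^n$ outside $J'_{n+1}$. A tail of $(\mathbf w^n)$ is therefore a homogeneous sequence for $J'_0,J'_1$, with the same sets $S^n$.

This reduces the affine case to the homogeneous one. In the homogeneous case, the span of $\{\mathbf x^{2j}:j\ge j_0\}$ stabilizes for large $j_0$ and contains the unit vector $\mathbf z_0$. The vectors $\mathbf w^{2j}$ eventually lie in this span and are orthogonal to $\mathbf z_0$. Induction on the dimension of the span finishes the proof. □

**4.2. Decidability.** Eventual periodicity leads to decision procedures.

COROLLARY 4.2. *For rational $A$, $\mathbf y$, and $\mu>0$ with $\delta_{2s}<1$ and $\mu(1+\delta_{2s})<2$, one can decide whether (IHT$^\mu$) converges and whether (HTP$^\mu$) converges, and compute the limits when they exist.*

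*Proof.* For (HTP$^\mu$), each set $S^n$ determines $\mathbf x^n$, so it suffices to iterate until a set repeats, as in [6, Lemma 3.1].

For (IHT$^\mu$), we test for $n=1,2,\dots$ whether the sets alternate between $T=S^n$ and $T'=S^{n+1}$ forever. To do so, impose this alternation from time $n$ on. Two steps then form an affine map with linear part $\mathrm{Id}_TE\,\mathrm{Id}_{T'}E\,\mathrm{Id}_T$. This matrix is symmetric, positive semidefinite, and of norm at most $q^2<1$.

The imposed sequence is the true one exactly when the selection rule is respected at every step. After $j$ double steps, each of the finitely many required comparisons of squared entries is a sign condition on a sum $\sum_ra_r\lambda_r^j$. The $a_r$ and the distinct $\lambda_r\in[0,1]$ are computable real algebraic numbers. Beyond a computable index, such a sum either vanishes or has the sign of its dominant term. The test is therefore decidable.

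By Theorem 4.1, the test succeeds for some $n$. The limits along the two parities then solve rational linear systems, and we compare them. □

The table summarizes the situation for real rational data with $\mu=1$ and $\delta_{2s}<1$.

| Algorithm | IHT ($k=0$) | FHTP ($1\le k<\infty$) | HTP ($k=\infty$) |
|---|---|---|---|
| Selected sets | eventual period $1$ or $2$ | can be aperiodic | eventually periodic [6] |
| Convergence | decidable | undecidable under $\delta_{3s}<\delta$, for any $\delta>0$ | decidable |
| Recovery of a given $\mathbf x$ | decidable | undecidable under $\delta_{3s}<\delta$, for any $\delta>(\sqrt5-1)/2$ | decidable |

## 5. Conclusion.

A finite positive number of gradient steps lets FHTP both drive a clock and carry data from one support to the next. For rational $3/5\le\mu\le1$, this makes the condition $\mu(1+\delta_{2s})<1$ of [6] the exact boundary between guaranteed convergence and undecidability. For error-free recovery with $\mu=1$ and unit steps, we have not determined what happens between $1/\sqrt3$ and $(\sqrt5-1)/2$.

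Our matrices are specially designed, and the simulation needs exact arithmetic because the amplitudes $\alpha_n$ decay geometrically. The results limit what worst-case theorems can say. They make no claim about random matrices or floating point computations.

## Appendix.

We explain how to realize (3.2) with rational entries and how to obtain an underdetermined system.

The matrix $(\mathrm{Id}-E)/\mu$ of Section 3 is rational and positive definite. Gaussian elimination writes it as $\sum_id_i\mathbf l_i\mathbf l_i^\top$, with rational vectors $\mathbf l_i$ and positive rational numbers $d_i$. By Lagrange's four-square theorem, $d_i=\sum_{j=1}^4a_{ij}^2$ with rational $a_{ij}$. The matrix $A$ with rows $a_{ij}\mathbf l_i^\top$ satisfies (3.2).

Next, let $A'$ be a rational matrix with $\delta_{3s}(A')<\delta$ and with many more columns than rows. Such matrices are obtained by rational approximation of random ones [1]. Replace $A$ by the block diagonal matrix $\operatorname{diag}(A,A')$, and pad $\mathbf x$ and $\mathbf y$ with zeros. The restricted isometry constant of the new matrix is the larger of those of its two blocks.

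In the new coordinates, the vector to be thresholded is always zero, whereas the $s$ entries selected in Lemmas 3.1 and 3.2 are nonzero. The new coordinates are therefore never selected, and the iteration is unchanged. In this way, the ratio $m/N$ in Theorems 3.3 and 3.5 can be made arbitrarily small.
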